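# Universally Near-Optimal Best-of-Both-Worlds Individual Regret in Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $V$ agents who play a common $K$-armed bandit for $T$ rounds and communicate over an unknown connected graph. They are not told whether the losses are stochastic or chosen by an adaptive adversary. The best known guarantee for this problem is tight on worst-case graphs, and it uses packets of $\widetilde O(K)$ bits even under stochastic losses. We give one algorithm that is optimal up to logarithmic factors in both regimes at once, for every agent of every graph. Let $b_v(r)$ count the agents within distance $r$ of $v$, and let $H_\mu$ be the sum of the inverse gaps. Agent $v$ has stochastic regret $\widetilde O\big(1+\max_{r\le T}\min\{r,\sqrt{Kr/b_v(r)},H_\mu/b_v(r)\}\big)$ and adversarial regret $\widetilde O\big(\min_r\sqrt{(r+1+K/b_v(r))T}\big)$. With $O(K\log V)$-bit packets, each agent sends in $O(\log T)$ rounds under stochastic losses. A second message format achieves the same regret while each edge carries only polylogarithmically many bits in total under stochastic losses.

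## 1 Introduction

In a cooperative bandit problem, the agents of a network face the same arms and shorten their exploration by sharing observations. Information travels one edge per round, so the benefit to an agent depends on its position. The benefit also depends on whether the losses are stochastic or adversarial. A best-of-both-worlds algorithm must serve every agent well in both cases without knowing which one holds.

The strongest such guarantee we know is Theorem 4.1 of Anonymous (2026). Write $H_\mu=\sum_{i:\Delta_i>0}1/\Delta_i$ for the inverse-gap sum and $R^{\rm sto}=\min\{H_\mu/V,\sqrt{KT/V}\}$. That theorem gives every agent regret

$$\widetilde O\big(\sqrt K+R^{\rm sto}\big)\ \text{(stochastic)},\qquad \widetilde O\big(\sqrt{KT/V}+K^{1/4}\sqrt T\big)\ \text{(adaptive)}.\tag{1}$$

Its packets have $O(K\log V)$ bits, and under stochastic losses each agent sends in $O(\log T)$ rounds. A refinement replaces $\sqrt K$ by $\min\{D,\sqrt K\}$ on graphs of diameter $D$. These rates are tight on a path, but they treat every graph of large diameter as if it were a path. This leaves two questions.

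1. *Can one algorithm attain, in both regimes, the best rate that each agent's position allows?*
2. *Can it do so with polylogarithmic total communication per edge when the losses are stochastic?*

**Contributions.** We answer both questions affirmatively. The local rates $\Psi_v$ and $\kappa_v$ are defined in (2), and Table 1 compares the guarantees.

- A single algorithm gives every agent regret $\widetilde O(\Psi_v)$ under stochastic losses and $\widetilde O(\sqrt{\kappa_vT})$ under adaptive losses, within the communication budget above. Up to logarithms, these rates never exceed (1) or its refinement, and they can be polynomially smaller. For example, let $V\ge KT\ge K^2$. The previous pair of rates is $(\sqrt K,\,K^{1/4}\sqrt T)$. Ours is $(K^{1/3},\,K^{1/6}\sqrt T)$ on a square grid and $(1,\,\sqrt T)$ on a chain of $K$-cliques.
- A sparse message format has the same regret and reduces the total stochastic traffic per edge from $\widetilde O(K)$ bits to $\widetilde O(1)$ bits. It uses $O(\log^2T)$ sending rounds.
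- We prove that $\Psi_v$ is a lower bound at every agent of every graph. Anonymous (2026) proved the corresponding lower bound $\sqrt{\kappa_vT}$. So a policy that knows the graph and the regime, and devotes the whole network to one agent, can improve that agent's minimax regret only by logarithmic factors.

**Table 1.** Regret omits logarithmic factors. The last two columns refer to stochastic losses. "Uninformed" means that agents initially know only their own neighbors.

| Reference | Uninformed | Stochastic regret | Adaptive regret | Sending rounds | Packet bits |
|---|---|---|---|---|---|
| Barnea et al. (2025), CONGEST | no | $R^{\rm sto}+K^2$ | – | $O(T)$ | $\widetilde O(1)$ |
| Barnea et al. (2025), Comm-Cost | no | $R^{\rm sto}+K$ | – | $O(\log T)$ | $O(K\log V)$ |
| Anonymous (2026) | yes | $R^{\rm sto}+\sqrt K$ | $\sqrt{(K/V+\sqrt K)T}$ | $O(\log T)$ | $O(K\log V)$ |
| **Theorem 4.1, dense** | yes | $\Psi_v$ | $\sqrt{\kappa_vT}$ | $O(\log T)$ | $O(K\log V)$ |
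| **Theorem 4.1, sparse** | yes | $\Psi_v$ | $\sqrt{\kappa_vT}$ | $O(\log^2T)$ | $\widetilde O(1)$ |
| Lower bounds, every $(G,v)$ | – | $\Psi_v$ | $\min\{T,\sqrt{\kappa_vT}\}$ | – | – |

**Related Work.** For stochastic losses, Barnea et al. (2025) obtained the first individual regret bounds free of the diameter. Wang et al. (2020) used random allocation of arms to agents to make communication logarithmic in $K$, with a central server and no latency. Our sparse format carries their idea to trees. Our stochastic learner is a form of successive elimination (Even-Dar et al., 2006).

For adversarial losses, Cesa-Bianchi et al. (2019) bounded the average regret. Bar-On & Mansour (2019) proved $\widetilde O(\sqrt{(1+K/b_v(1))T})$ for each agent, against oblivious adversaries and for $T\ge K^2\ln K$. Our cells resemble their components of centers and followers. Qiu et al. (2026) treat both regimes with heterogeneous losses, using a known gossip matrix and communication in every round.

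Switching learners after a failed test goes back to Bubeck & Slivkins (2012) and Auer & Chiang (2016). The $1/n$ decay of our testing rates comes from the former. From Anonymous (2026) we take the model, flooded alarms, the sharing of tests between near and distant agents, and the two-parity exponential-weights learner. Like that work, we start from the clustering of Miller et al. (2013), in which each ball meets few clusters (Miller et al., 2015). Our main new ingredient is a hierarchy of permanent tests, with one layer per distance scale, that needs no shared gap estimates.

## 2 Preliminaries

The agents $[V]$ are the vertices of a connected undirected graph $G$. Each knows $K\ge2$, $V$, $T\ge2$, its own identifier and those of its neighbors. In round $t$, agent $v$ draws an arm $I_t^v$ using fresh private randomness and observes $X_t^v(I_t^v)$, where $X_t^v\in[0,1]^K$. The history $\mathcal F_{t-1}$ contains everything before round $t$, including all coins, and $\mathbb E_{t-1}$ conditions on it. A *proxy* of an observed loss $x$ is a fresh Bernoulli$(x)$ bit.

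**Adversarial regime.** Some $\mathcal F_{t-1}$-measurable $\ell_t$ satisfies $\mathbb E_{t-1}X_t^v=\ell_t$ for all $v$. Given $\mathcal F_{t-1}$, the losses are independent of the coins of round $t$. They may be correlated across agents.

**Stochastic regime.** The vectors $X_t^v$ are independent and have a common mean $\mu$. Put $\mu_*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu_*$.

**Communication model.** After its observation, an agent may send one packet to each neighbor, who can use it in the next round. A *sending round* of an agent is a round in which it sends anything. Statements about packets assume $V\ge2$.

**Objective.** The regret of $v$ is $R^v(T)=\max_i\mathbb E\sum_{t\le T}(X_t^v(I_t^v)-X_t^v(i))$. With $b_v(r)=|\{u:\operatorname{dist}(u,v)\le r\}|$ and integer $r$, define

$$\Psi_v(H)=1+\max_{1\le r\le T}\min\Big\{r,\sqrt{\frac{Kr}{b_v(r)}},\frac{H}{b_v(r)}\Big\},\qquad \kappa_v=\min_{r\ge0}\Big\{r+1+\frac K{b_v(r)}\Big\}.\tag{2}$$

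## 3 Algorithm

### 3.1 Overview and High-Level Ideas

Fix $\delta\in(0,1)$ and set

$$\Gamma=\lceil10\log_2(2KVT/\delta)\rceil,\qquad\Lambda=c_1\Gamma^3,\qquad t_j=\Lambda2^j,\qquad h_j=8\Gamma^22^j.$$

The integer $c_1$ is a large universal constant, so that in particular $6h_j<t_j$. A second constant $c_2$ is large relative to $c_1$. Phase $j\ge0$ ends with round $t_j$ and has *scale* $r=2^j$. At most $\Gamma$ phases begin, and each has $r\le T$.

In each phase the agents form groups of radius $\widetilde O(r)$. A group eliminates arms and outputs a good arm together with an upper estimate $U$ of $\mu_*$. It then appoints one *sentinel* per arm. For the rest of the game, this sentinel checks that its arm is not much better than $U$.

A sentinel of scale $r$ samples at a rate proportional to $r/T$. Its lifetime cost is therefore comparable to the exploration its group has already paid for. This rate still suffices to certify any stretch of about $r$ rounds, with an error that does not grow with $r$.

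An alarm from scale $r$ needs about $r$ rounds to arrive. An agent that has heard no alarm can thus cover its past by stretches of doubling length. Nearby sentinels certify the recent stretches, and distant sentinels certify the older ones.

**Algorithm 1 (agent $v$).**

1. In each phase, build the groups, update the cells, run elimination and appoint sentinels.
2. Until an alarm is known, probe for each sentinel role at that role's rate. In a round without a probe, perform a pending elimination pull if there is one, and otherwise play the default arm. Apply the tests of Section 3.4 after every round.
3. On first raising or receiving an alarm, forward it to all neighbors and stop testing. From the next round, choose arms as in Appendix A.3.

The messages of step 1 continue after an alarm, and pulls that were not performed are reported as zeros. The members of a group therefore agree on its outputs on every execution.

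### 3.2 Constructing Groups and Cells

**Groups.** In phase $j$, the procedure of Appendix A.1 partitions $G$ into rooted trees of height at most $h_j$. The members of a group are ranked $0,1,\dots$ in preorder. Let $m$ be the group size rounded down to a power of two. The members of rank below $m$ are its *workers*. With high probability, the group of every agent $v$ has $m\ge b_v(r)/(32\Gamma)$. For a group of scale $r$, put

$$k=\lceil K/m\rceil,\qquad\tau=\sqrt{k/r},\qquad\xi=\min\{r,\sqrt{kr}\}.$$

**Cells.** Cells are permanent trees that are used after an alarm. In phase $j$, a group founds a cell if $m2^j\ge K$ and none of its members is in a cell. Its first $\lceil K/2^j\rceil$ workers form the cell's *core*. All cells then grow outward for $2h_j$ hops. The *level* of an agent is the phase in which it joins a cell.

### 3.3 Cooperative State Updates within a Phase

A state is a triple $(s,S,U)$ with $S\subseteq[K]$. It is *accurate* if $S$ contains every optimal arm,

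$$\Delta_i\le2^{-s}\ \text{ for all }i\in S,\qquad\text{and}\qquad\mu_*\le U\le\mu_*+2^{-s}.$$

The initial state $(0,[K],1)$ is accurate. In the *sparse format*, every group starts from it. In the *dense format*, a group starts from a state with the largest $s$ among those its members hold.

The group repeats the following *step* while $|S|4^s\le mr$ and $2^s<T$. It deals $N=128\Gamma4^s$ pulls of each arm of $S$ to its workers, who have a window of $2600\Gamma^2r$ rounds to perform them. The proxies of these pulls give estimates $\tilde\mu_i$ (Appendix A.2). With $\tilde\mu_*=\min_{i\in S}\tilde\mu_i$ and $\epsilon=2^{-s}$, the update is

$$S\leftarrow\{i\in S:\tilde\mu_i\le\tilde\mu_*+\epsilon/4\},\qquad U\leftarrow\tilde\mu_*+\epsilon/8,\qquad s\leftarrow s+1.\tag{3}$$

The new $U$ is rounded up to a multiple of $\epsilon/4$ and clipped to $[0,1]$.

The final $U$ is the group's *benchmark*. A uniformly random arm of the final $S$ is the members' *default arm* during the next phase. The default arm in phase 0 is arm 1.

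The constructions and each step take $O(\Gamma^2r)$ rounds, and there are at most $\Gamma$ steps. For large $c_1$ they fit into a public timetable for the phase.

### 3.4 Local Tests and Mode Switch

**Sentinels.** The root draws a uniform shift $z$ modulo $m$. The worker of rank $(i+z)\bmod m$ becomes the sentinel of arm $i$, so each worker receives at most $k$ roles. A role created in phase $j$ has *age* $n$ in round $t_j+n$, and it keeps its group's parameters forever. Define

$$a=\frac r{4kT},\qquad\omega(n)=2\sqrt{\Gamma n/a}+2\Gamma/a.$$

At age $n\ge1$, the role *probes* (plays its arm) with probability $a_n$. An agent's probes are mutually exclusive. This is feasible because its rates sum to at most $\sum_j2^j/(4T)\le1/2$. A round without a probe is *free*.

For an interval $A$ of ages, let $Y(A)$ be the sum of $(\text{observed loss}-U)/a_n$ over the role's probes in $A$. A role has two modes.

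- *Watching.* The rate is $a_n=a$. After age $n$, raise an alarm if some interval $A\subseteq[1,n]$ has $Y(A)<-\tau|A|-\omega(|A|)$. If $Y([1,n])\ge3\omega(n)$, set $n_0=n$ and relax.
- *Relaxed.* At ages $n>n_0$ the rate is $a_n=an_0/n$. Raise an alarm if $Y([1,n])<(n/n_0)\,\omega(n_0)$.

**Own-loss test.** Let $U_j$ and $\xi_j$ belong to the group of $v$ in phase $j$. Put $\beta_t=\min(\{1\}\cup\{U_j:t_j<t\})$. Agent $v$ raises an alarm after round $y$ if

$$\sum_{t\le y}\big(X_t^v(I_t^v)-\beta_t\big)>c_2\Gamma^3\Big(\sqrt T+\sum_j\xi_j\Big).\tag{4}$$

The last sum runs over the groups of $v$ whose construction has finished.

**Lemma 3.1 (Stochastic Behavior).** *Under stochastic losses, with probability at least $1-\delta/T$, all states are accurate and no alarm is raised.*

## 4 Main Results

**Theorem 4.1 (Best-of-Both-Worlds Regret at Every Agent).** *On every connected graph and in either format, Algorithm 1 gives every agent $v$*

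$$R^v(T)=O\big(\Gamma^5\,\Psi_v(H_\mu)\big)\quad\text{under stochastic losses},$$

$$R^v(T)=O\big(\Gamma^5\sqrt{\kappa_vT}\big)\quad\text{under adaptive adversarial losses}.$$

*(i) In the dense format, packets always have $O(K\log V)$ bits. Under stochastic losses, with probability at least $1-\delta$, all agents have $O(\log T)$ sending rounds.*

*(ii) In the sparse format, packets always have $O(K\log V+\Gamma^2)$ bits. Under stochastic losses, with probability at least $1-\delta$, all agents have $O(\log^2T)$ sending rounds and all packets have $O(\Gamma^2)$ bits.*

*The bounds on sending rounds also hold in expectation.*

The lower bounds allow policies that know $G$, $v$ and the regime, and that send arbitrary messages.

**Theorem 4.2 (Lower Bounds at Every Agent).** *Fix a connected graph, an agent $v$ and a policy.*

*(i) For every finite $H\ge K-1$, some stochastic instance with a unique optimal arm and $H_\mu\le H$ has $R^v(T)\ge\Psi_v(H)/400$.*

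*(ii) (Anonymous, 2026, Proposition D.4.) Some adaptive loss process has $R^v(T)\ge\frac1{64}\min\{T,\sqrt{\kappa_vT}\}$.*

Part (ii) is quoted only to establish optimality. None of our proofs uses it.

**Corollary 4.3 (Worst-Graph Rates).** *Every agent of a graph of diameter $D$ satisfies*

$$\Psi_v(H_\mu)\le1+\min\{D,\sqrt K\}+R^{\rm sto},\qquad\kappa_v=O\big(1+\min\{D,\sqrt K\}+K/V\big).$$

*Moreover, a variant of the sparse format attains (1) with $\widetilde O(\sqrt K)$-bit packets in both regimes.*

As in Anonymous (2026), stochastic optimality is minimax over each class $\{H_\mu\le H\}$. We have not optimized the logarithmic factors, and we do not claim optimality against oblivious adversaries.

## References

- Anonymous. Nearly optimal best-of-both-worlds individual regret in cooperative bandits. Submission to ICLR 2027, 2026.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
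- Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.
- I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*, 2025.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 20(17), 2019.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.
- G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.
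- H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. *COLT*, 2026.
- J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 8(2), 1995.
- Y. Wang, J. Hu, X. Chen, and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

# Appendix

## A Implementation Details

### A.1 Groups and Cells

A *pass* over a tree gathers data at the root and then broadcasts a result. It is timed by depth against a public height bound, and it costs each agent at most two sending rounds.

A family of trees *grows by one hop* when every outside agent adjacent to the family becomes the child of an adjacent member. An agent announces its parent and depth once, on joining. Growth therefore takes one round per hop and costs each agent one sending round in total.

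If $r\ge V$, a single group grows from agent 1 for $V$ hops. Otherwise put $R=2\Gamma r$ and proceed in two stages.

1. Each agent $u$ has an independent integer $g_u\ge0$ with $\mathbb P(g_u\ge l)=2^{-l}$. It schedules the release of its identifier at time $R-r\min\{g_u,2\Gamma\}$ of the phase. Every agent accepts the first identifier to reach it, its own included, and breaks ties toward the smallest. It forwards only that identifier and takes a delivering neighbor as its parent. We call the resulting trees *clusters*. One pass tells each cluster its *class* $\lfloor\log_2(\text{size})\rfloor$.
2. For $l=\lfloor\log_2V\rfloor,\dots,0$, each cluster of class $l$ checks in one pass whether any member is already in a group. If none is, the cluster becomes a new group. Then all groups grow by $2R+r$ hops.

In both cases a final pass computes subtree sizes, preorder ranks and $m$. The variables $g_u$ of all phases are drawn before round 1, so all groups and cells are $\mathcal F_0$-measurable.

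The founding condition for a cell is checked in one pass. Announcements during cell growth also carry the phase in which the cell was founded.

### A.2 Phase Sampling and Messages

**Dense format.** A pass selects the starting state. It is skipped when $j=0$ or $2^{j-1}\ge V$, since all agents then hold the same state.

In a step, the root broadcasts a fresh uniform rank. The $|S|N$ pulls are listed in a fixed order and dealt cyclically to the workers, starting at that rank. If worker $u$ sees $c_{u,i}$ proxies equal to one on arm $i$, it forms

$$y_{u,i}=\lfloor16m\,c_{u,i}/(N\epsilon)\rfloor.$$

One pass computes all sums $\sum_uy_{u,i}$ modulo $64m$. Each member takes the representative in $(16mU/\epsilon-32m,\ 16mU/\epsilon+32m]$ and multiplies it by $\epsilon/(16m)$. The result is $\tilde\mu_i$. If the representative is the true sum, then $\tilde\mu_i$ is within $\epsilon/16$ of the empirical mean.

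**Sparse format.** At the start of the phase, the root broadcasts a $\Gamma$-wise independent uniform hash $\pi:[K]\to\{0,\dots,m-1\}$. It consists of $\log_2m$ output bits of a random polynomial of degree below $\Gamma$, over the smallest binary field with at least $\max\{K,m\}$ elements. Its description has $O(\Gamma^2)$ bits. All members know $s$, $|S|$ and $U$. Worker $\pi(i)$ records whether $i\in S$.

In a step, let $Q$ be the largest power of two not exceeding $\max\{1,m/|S|\}$. Split the workers into *teams* of $Q$ consecutive ranks. Arm $i\in S$ belongs to the team containing $\pi(i)$. Its $N$ pulls are dealt cyclically within that team, starting at $\pi(i)$. The estimate $\tilde\mu_i$ is the empirical mean.

If $Q>1$, one pass gives each team the list of its arms, and a later pass gives it their totals. A team's records are merged up to its lowest common ancestor and return along the same edges. Lists are cut to $5\Gamma$ entries, and omitted arms leave $S$.

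Two further passes compute $\tilde\mu_*$ and the new $|S|$. The default arm is drawn in one last pass. Each subtree reports its number of surviving arms and a uniform sample from them, and parents choose among samples in proportion to these numbers.

### A.3 The Adversarial Learner

Consider a cell founded in phase $j_0$, with core size $m_0=\lceil K/2^{j_0}\rceil$. A member of level $j$ is *active* in round $t$ if $t>t_j$ and it knew of an alarm before round $t$. An alarmed agent that is not active plays arm 1. Let $C_t(i)$ count the active core members who play $i$ in round $t$ and obtain proxy one.

For $j_0\le j\le\lceil\log_2K\rceil$, put $q_j=2t_j$ and $\eta_j=\sqrt{\ln K/(q_jT)}$. Choose weights $\alpha_j\propto2^{-j}$ that sum to one, so that $2^{j_0-j-1}\le\alpha_j\le2^{j_0-j}$.

Cut $[T]$ into blocks of length $q_j$. Let $P_j(t)$ be the union of the earlier blocks that have the same parity as the block of $t$. Define recursively

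$$w_t^j(i)\propto\exp\Big(-\eta_j\sum_{t'\in P_j(t)}\hat\ell_{t'}(i)\Big),\qquad p_t=\sum_j\alpha_jw_t^j,\qquad\hat\ell_t(i)=\frac{C_t(i)}{m_0p_t(i)}.$$

Active core members play $p_t$. Any other active member of level $j$ plays $w_t^j$.

A founding member at depth $d$ sends its subtree's part of $C_t$ upward in round $t+h_{j_0}-d$. A member of level $j$ and depth $d$ receives $C_t$ from its parent in round $t+t_j+d$. Zero vectors are conveyed by silence, so this learner sends nothing before the first alarm.

## B Recovering the Worst-Graph Bounds

*Proof of Corollary 4.3.* Consider the term of $\Psi_v(H_\mu)$ indexed by $r$. If $b_v(r)=V$, it is at most $R^{\rm sto}$. Otherwise $r<D$ and $b_v(r)>r$, so it is at most $\min\{D,\sqrt K\}$. For $\kappa_v$, take $r=D$ or $r=\lceil\sqrt K\rceil$ and use $b_v(r)\ge\min\{V,r+1\}$.

For the variant, allow cells to be founded only when $2^j\ge\sqrt K$. Then $m_0\le\lceil\sqrt K\rceil$, and $C_t$ can be sent as a list of at most $m_0$ arms. The only change in Appendix C is that the level $j$ of $v$ now satisfies $2^j\le\max\{\rho,2\sqrt K\}$, with $\rho$ as in Appendix C.3. If $t_j>T$, the regret is at most $T\le\sqrt{t_jT}$. The adaptive regret is thus $\widetilde O\big(\sqrt{(\kappa_v+\sqrt K)T}\big)$, which gives (1). ∎

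The examples in Section 1 follow from (2), using $b_v(r)=\Omega(\min\{r^2,V\})$ on the grid and $b_v(r)=\Omega(\min\{Kr,V\})$ on the chain of cliques.

## C Proof of Theorem 4.1

### C.1 Supporting Lemmas

**Lemma C.1 (Groups).** *The construction of phase $j$ takes $O(\Gamma^2r)$ rounds and $O(1)$ sending rounds per agent, with $O(\log V)$-bit packets. It partitions $G$ into trees of height at most $h_j$. With probability at least $1-3Ve^{-\Gamma}$, the group of every $v$ has $m\ge b_v(r)/(32\Gamma)$.*

*Proof.* The case $r\ge V$ is immediate, so let $r<V$.

*Structure.* An agent accepts the identifier that lexicographically minimizes (release time plus distance, identifier). Indeed, this minimizer also wins at every vertex of a shortest path to the agent. Comparison with the agent's own release shows that clusters have height at most $R$.

After its check in stage 2, a cluster of class $l$ has a member in a group. After the growth that follows, every agent within distance $r$ of the cluster is in a group. Each group existing at that time contains a whole cluster of class at least $l$, so it has $m\ge2^l$.

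All agents are therefore covered, and heights are at most $R+\Gamma(2R+r)\le h_j$. Each agent takes part in only one check. The bounds on time and communication follow.

*Population.* It suffices to show that at most $16\Gamma$ clusters meet the radius-$r$ ball around $v$. One of them then has size at least $b_v(r)/(16\Gamma)$, and its class satisfies $2^l\ge b_v(r)/(32\Gamma)$. We may assume $V\ge\Gamma$.

Except with probability $Ve^{-\Gamma}$, all $g_u\le2\Gamma$. Put $\phi_u=rg_u-\operatorname{dist}(u,v)$. If the cluster of $u$ meets the ball, the triangle inequality gives $\phi_u\ge\max_{u'}\phi_{u'}-2r$.

Let $Z(x)=|\{u:\phi_u\ge x\}|$, which is a sum of independent indicators. The geometric tails give $\mathbb EZ(x-r)\le2\,\mathbb EZ(x)$. Take the largest integer $x$ with $\mathbb EZ(x)\ge\Gamma$. Then $\mathbb EZ(x-2r)\le8\,\mathbb EZ(x+r)<8\Gamma$.

By Chernoff bounds, each of the events $Z(x)=0$ and $Z(x-2r)\ge16\Gamma$ has probability at most $e^{-\Gamma}$. Outside them, fewer than $16\Gamma$ clusters meet the ball. A union bound over $v$ finishes the proof. ∎

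**Lemma C.2 (Cells).** *Every member of a phase-$j$ group with $m2^j\ge K$ has level at most $j$. In particular, all levels are at most $\lceil\log_2K\rceil$. An agent of level $j$ has depth at most $5h_j$, and every active agent can compute its distribution in time.*

*Proof.* Such a group either founds a cell or already meets one. In the second case, growth by $2h_j$ hops covers it. The depth of a level-$j$ agent is at most $h_j+\sum_{l\le j}2h_l\le5h_j$.

Levels do not decrease away from the root, so every parent holds $C_t$ before it must forward it. A level-$j$ agent has $C_t$ by the end of round $t+q_j$. Its distribution in round $t$ depends only on $C_1,\dots,C_{t-q_j-1}$. ∎

**Lemma C.3 (Dealing Pulls).** *Fix a group and a state that is independent of the dealing randomness, and put $x=|S|4^s/m$. Each worker is dealt $N/m$ pulls of each arm of $S$ in expectation. Except with probability $me^{-\Gamma}$, no list is cut and each worker is dealt at most $5\Gamma(128\Gamma x+1)$ pulls.*

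*Proof.* In both formats, each pull goes to a uniformly distributed worker. The dense load is at most $\lceil|S|N/m\rceil\le128\Gamma x+1$.

In the sparse format, the number $Z$ of arms of a given team has mean $\nu=|S|Q/m\ge1/2$. Also $\nu\le1$ if $Q>1$. We use the moment argument of Schmidt et al. (1995). For $y=\lceil\Gamma+3\nu\rceil$,

$$\mathbb P(Z\ge y)\le\mathbb E\binom Z\Gamma\Big/\binom y\Gamma\le\Big(\frac{\nu}{y-\Gamma+1}\Big)^\Gamma\le e^{-\Gamma}.$$

Otherwise $Z\le\Gamma+3\nu\le5\Gamma\nu$, and the load is at most $5\Gamma\nu\lceil N/Q\rceil$. This is at most $5\Gamma(128\Gamma x+1)$, both for $Q=1$ and for $Q>1$. ∎

For a phase-$j$ role on arm $i$, put $M(A)=\sum_{n\in A}(\ell_{t_j+n}(i)-U)$.

**Lemma C.4 (Sentinel Concentration).** *In either regime, except with probability $4KVT^3e^{-\Gamma}$, every role satisfies the following at all ages at which it operates:*

$$|Y(A)-M(A)|\le\omega(|A|)\quad\text{for all intervals $A$ of watching ages},$$

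$$|Y([1,n])-M([1,n])|\le(n/n_0)\,\omega(n_0)\quad\text{for }n>n_0.$$

*Proof.* Condition on $\mathcal F_{t_j}$, and fix an interval $A$ and a number $a'>0$. Sum the increments of $Y-M$ over those ages in $A$ at which the role operates with rate at least $a'$. This selection is predictable. The increments are martingale differences bounded by $2/a'$, with conditional variances at most $1/a'$.

For increments bounded by $b$ and total conditional variance at most $W$, Freedman's (1975) inequality bounds the absolute sum by $\sqrt{2W\Gamma}+2b\Gamma/3$, except with probability $2e^{-\Gamma}$. Here that bound is at most $2\sqrt{\Gamma|A|/a'}+2\Gamma/a'$.

Apply it to all pairs $(A,a)$ and all pairs $([1,n],an_0/n)$ with $n_0<n$. For the latter, it equals $(n/n_0)\omega(n_0)$. There are at most $2T^2$ pairs per role and at most $KVT$ roles. ∎

**Lemma C.5 (Certificates).** *Assume the event of Lemma C.4. Suppose that a phase-$j$ sentinel of arm $i$ knows of no alarm at the end of round $y>t_j$. Then at least one of the following holds:*

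*(a) $\sum_{t=t_j+1}^y(\ell_t(i)-U)\ge0$;*

*(b) $\sum_{t=x+1}^y(\ell_t(i)-U)\ge-25\sqrt{\Gamma\Lambda kT}$ whenever $\max\{t_j,y-2t_j\}\le x\le y$.*

*Proof.* Let $n=y-t_j$. If the role has relaxed, then $Y([1,n])\ge(n/n_0)\omega(n_0)$, and Lemma C.4 gives (a).

Otherwise every interval $A\subseteq[1,n]$ has $M(A)\ge-\tau|A|-2\omega(|A|)$. Also $M(A)\ge-|A|$. Use the first bound when $|A|\ge\Gamma/a$ and the second when $|A|<\Gamma/a$. This gives

$$M(A)\ge-\tau|A|-8\sqrt{\Gamma|A|/a}.$$

If $|A|\le\min\{2\Lambda r,T\}$, the two subtracted terms are at most $\sqrt{2\Lambda kT}$ and $8\sqrt{8\Gamma\Lambda kT}$. This proves (b). ∎

### C.2 Analysis of Individual Regret under Stochastic Losses

**An ideal run.** Couple the algorithm with a run in which alarms are ignored, lists are never cut, and dense sums are transmitted exactly. In this run, a pull that is not performed within its window is replaced by an independent Bernoulli$(\mu_i)$ bit.

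Whether a pull is performed is decided before its loss is seen. Given the past, the bits of a step are therefore independent Bernoulli variables with the arms' means, whoever collects them. In the sparse format, the sequence of states of a phase is consequently independent of that phase's hash. In the dense format, the starting rank is fresh at each step. So Lemma C.3 applies to every step of the ideal run.

Define the *cost* of agent $v$ in round $t$ as

$$\mathrm{cost}_t=\mathbf 1\{t\text{ is free}\}\,\Delta_{I_t^v}+\sum_{\text{roles of }v}(\text{current rate})\cdot(\text{gap of the role's arm}).$$

Then $X_t^v(I_t^v)-\mu_*-\mathrm{cost}_t$ is a martingale difference whose conditional range has length at most 2. Let $\mathcal E$ be the event that the following hold throughout the ideal run.

- The conclusions of Lemmas C.1, C.3 and C.4 hold.
- In each step, every empirical mean is within $\epsilon/16$ of $\mu_i$.
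- At least a quarter of each completed window is free for each worker.
- For every agent, all partial sums of the above martingale are at most $\sqrt{2\Gamma T}$.

By the Hoeffding–Azuma inequality, each instance of the last three conditions fails with probability at most $2e^{-\Gamma}$. Hence $\mathbb P(\mathcal E^c)\le20KVT^3e^{-\Gamma}\le\delta/T$.

**Accuracy.** On $\mathcal E$, every estimate has error at most $\epsilon/8$. Suppose a step starts from an accurate state. Then $|\tilde\mu_*-\mu_*|\le\epsilon/8$, so every optimal arm survives (3). Every survivor has $\mu_i\le\tilde\mu_*+3\epsilon/8\le\mu_*+\epsilon/2$. The new $U$ lies in $[\mu_*,\mu_*+\epsilon/2]$. By induction, all states are accurate.

When a group stops, either $4^{-s}<|S|/(mr)$ or $2^{-s}\le1/T$. In both cases $2^{-s}\le\tau$, so every benchmark satisfies

$$\mu_*\le U\le\mu_*+\tau.\tag{5}$$

**The costs of one group.** Fix a group of $v$ and put $\psi=\min\{r,\sqrt{Kr/m},H_\mu/m\}$. For an accurate state, let $\epsilon=2^{-s}$ and $x=|S|/(m\epsilon^2)$, and let $\bar\Delta\le\epsilon$ be the average gap in $S$. We have

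$$\sqrt{xr}\,\epsilon\le\sqrt{Kr/m},\qquad x\bar\Delta=\frac1m\sum_{i\in S}\frac{\Delta_i}{\epsilon^2}\le\frac{H_\mu}m.$$

Therefore

$$\min\{x,r\}\,\epsilon\le\xi,\qquad\min\{x,r\}\,\bar\Delta\le\psi.\tag{6}$$

The group causes three kinds of cost. For each we give a pathwise bound on $\mathcal E$ and a bound on the expectation restricted to $\mathcal E$, given the groups. For the latter, we first replace $\mathbf 1_{\mathcal E}$ by the indicator that the relevant state is accurate. We then average over the dealing, the default arm or the shift, each of which is independent of that state.

*Elimination pulls.* An executed step has $x\le r$. By Lemma C.3 and (6), it costs at most $5\Gamma(128\Gamma x+1)\epsilon\le645\Gamma^2\xi$ pathwise, and at most $128\Gamma x\bar\Delta\le128\Gamma\psi$ in expectation. There are at most $\Gamma$ steps.

*Default arm.* It is played at most $\Lambda r$ times. The final state has $x>r$ or $\epsilon\le1/T$. By (6), the cost is at most $\Lambda\xi$ pathwise and at most $\Lambda\psi+1$ in expectation.

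*Probes.* We claim that on $\mathcal E$ a role on a suboptimal arm $i$ satisfies

$$\sum_na_n=O(\Gamma^2)\min\{r/k,\ \Delta_i^{-2}\}.\tag{7}$$

The sum is always at most $aT=r/(4k)=1/(4\tau^2)$. This proves (7) when $\Delta_i\le2\tau$.

If $\Delta_i>2\tau$, then (5) gives $\mu_i-U\ge\Delta_i/2$. Once $an\ge1024\Gamma/\Delta_i^2$, we have $n\Delta_i/2\ge4\omega(n)$, so by Lemma C.4 the role has relaxed. Its watching rates thus sum to at most $1024\Gamma/\Delta_i^2+1$. Its relaxed rates sum to at most $\ln T$ times this amount. This proves (7).

By (7), one role costs $O(\Gamma^2)\min\{r/k,\sqrt{r/k},1/\Delta_i\}$. Agent $v$ has at most $k$ roles from this group, so their cost is $O(\Gamma^2\xi)$ pathwise. It receives each role with probability at most $1/m$, and $k\ge K/m$. Their expected cost is therefore $O(\Gamma^2\psi)$.

In total, the group costs $v$ at most $O(\Lambda\xi)$ pathwise and $O(\Lambda\psi+1)$ in expectation.

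*Proof of Lemma 3.1.* Work on $\mathcal E$. By (5), $M(A)=(\mu_i-U)|A|\ge-\tau|A|$, so no watching role raises an alarm.

If a role relaxes at age $n_0$, then $(\mu_i-U)n_0\ge2\omega(n_0)$. At every later age,

$$Y([1,n])\ge(\mu_i-U)n-(n/n_0)\omega(n_0)\ge(n/n_0)\omega(n_0).$$

So no relaxed role raises an alarm.

Since $\beta_t\ge\mu_*$, the left side of (4) is at most the accumulated cost plus $\sqrt{2\Gamma T}$. That cost is at most $\Lambda+O(\Lambda)\sum_j\xi_j$, where the first term pays for the default arm of phase 0. For large $c_2$, test (4) never fires.

It remains to compare the two runs. No list needs cutting. Each load is at most $645\Gamma^2r$, which is below a quarter of the window, so all pulls of a completed window are performed. In the dense format, $|\tilde\mu_i-U|\le9\epsilon/8$. The true sum is thus within $18m$ of $16mU/\epsilon$ and is decoded correctly. By induction on time, the real and ideal runs coincide on $\mathcal E$. ∎

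**Regret.** The regret of the ideal run equals its expected total cost. The regret of the real run exceeds it by at most $T\,\mathbb P(\mathcal E^c)\le1$. The total cost is at most $2T$, so $\mathcal E^c$ contributes at most 2 to its expectation.

On the event of Lemma C.1, every group of $v$ has $\psi\le32\Gamma\,\Psi_v(H_\mu)$. Summing over at most $\Gamma$ phases gives $R^v(T)=O(\Gamma^5\Psi_v(H_\mu))$.

### C.3 Analysis of Individual Regret under Adaptive Losses

Fix an agent $v$ and a comparator $i$. Let $\sigma_u$ be the first round at whose end agent $u$ knows of an alarm, or $T$ if there is no such round. Then $\{t\le\sigma_u\}\in\mathcal F_{t-1}$, and flooding gives

$$|\sigma_u-\sigma_v|\le\operatorname{dist}(u,v).\tag{8}$$

Let $\rho=2^{j_*}$ be the least power of two that is at least $32\Gamma\kappa_v$. The radius attaining $\kappa_v$ is at most $\rho$, so $b_v(\rho)\ge K/\kappa_v$. If $t_{j_*}>T$, the regret is at most $T\le\sqrt{\Lambda\rho T}$ and we are done. We therefore assume $t_{j_*}\le T$, which gives $t_{j_*}\le\sqrt{\Lambda\rho T}$.

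Let $\mathcal E'$ be the intersection of the events of Lemmas C.1 and C.4, over all phases. Its complement has probability at most $\delta/T$. On $\mathcal E'$, the group of $v$ in any phase $j\ge j_*$ has $m\ge K/\rho$, and hence $k\le\rho$. By Lemma C.2, the level of $v$ is at most $j_*$.

**Lemma C.6 (Chaining the Sentinels).** *Let $F(x)=\sum_{t\le x}(\ell_t(i)-\beta_t)$. On $\mathcal E'$, we have $F(\sigma_v)\ge-O(\Gamma^4\sqrt{\rho T})$.*

*Proof.* Put $B=25\sqrt{\Gamma\Lambda\rho T}$, so that $2t_{j_*}\le B$. We claim that every $x$ with $2t_{j_*}<x\le\sigma_v$ has some $x'<x/2$ with

$$F(x)\ge F(x')-(\Gamma+1)B.$$

Let $l\ge j_*$ be the largest index with $2t_l<x$. For $j_*\le j\le l$, put $y_j=x-t_j$, so that $y_j>t_j$.

The sentinel $u$ of arm $i$ in the phase-$j$ group of $v$ is within distance $2h_j<t_j$ of $v$. By (8), $y_j<\sigma_u$, so Lemma C.5 applies at round $y_j$. Also $\beta_t\le U_j$ for $t>t_j$. For $j<l$ we have $y_{j+1}=y_j-t_j>t_j$, and the lemma gives

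$$F(y_j)\ge F(t_j)\qquad\text{or}\qquad F(y_j)\ge F(y_{j+1})-B.$$

For $j=l$ we have $y_l\le3t_l$, so either case of the lemma gives $F(y_l)\ge F(t_l)-B$.

Start from $F(x)\ge F(y_{j_*})-t_{j_*}$, which holds because $F$ is 1-Lipschitz. Apply the inequalities above for increasing $j$ until some $t_j$ is reached. Taking $x'=t_j<x/2$ proves the claim.

After at most $\Gamma$ applications of the claim, we reach a point $x\le2t_{j_*}$, where $F(x)\ge-B$. Hence $F(\sigma_v)\ge-O(\Gamma^2B)$. ∎

**Before the alarm.** Test (4) did not fire in round $\sigma_v-1$. On $\mathcal E'$, every phase has $\xi_j\le\sqrt{\rho2^j}$. This follows from $\xi_j\le2^j\le\rho$ for $j<j_*$, and from $k\le\rho$ for $j\ge j_*$. Therefore

$$\sum_{t\le\sigma_v}\big(X_t^v(I_t^v)-\beta_t\big)\le O\big(\Gamma^3\sqrt{\rho T}\big).$$

Combine this with Lemma C.6, and use the predictability of $\{t\le\sigma_v\}$. The complement of $\mathcal E'$ contributes at most one, so

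$$\mathbb E\sum_{t\le\sigma_v}\big(X_t^v(I_t^v)-X_t^v(i)\big)=\mathbb E\sum_{t\le\sigma_v}\big(X_t^v(I_t^v)-\ell_t(i)\big)\le O\big(\Gamma^4\sqrt{\rho T}\big).\tag{9}$$

This argument assumes nothing about the accuracy of the states.

**Lemma C.7 (After the Alarm).** *Condition on $\mathcal F_0$, and suppose that $v$ has level $l$. Then*

$$\mathbb E\sum_{t>\sigma_v}\big(X_t^v(I_t^v)-X_t^v(i)\big)\le11\sqrt{q_lT\ln K}+8t_l.$$

*Proof.* Let $f_t$ be the fraction of the core that is active in round $t$. It is predictable. Active core members sample independently from $p_t$, so every arm $i'$ satisfies

$$\mathbb E_{t-1}\hat\ell_t(i')=f_t\ell_t(i')\le1,\qquad\mathbb E_{t-1}\hat\ell_t(i')^2\le\frac1{m_0p_t(i')}+1.$$

Fix an index $j$ and one of its blocks, of length $n\le q_j$. Let $w$ be the value of $w_t^j$ on the block, and let $\hat L$ be the sum of $\hat\ell_t$ over it. Condition on the start of the block. By nonnegativity and the tower property, a product of estimates from two different rounds has expectation at most one. Moreover $p_t\ge\alpha_jw$ and $K/(m_0\alpha_j)\le2^{j+1}\le q_j$. Thus

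$$\mathbb E\sum_{i'}w(i')\hat L(i')^2\le n\Big(\frac K{m_0\alpha_j}+1\Big)+n(n-1)\le2nq_j.$$

For nonnegative losses, exponential weights on the blocks of one parity satisfy

$$\sum_{\text{blocks}}\big(\langle w,\hat L\rangle-\hat L(i)\big)\le\frac{\ln K}{\eta_j}+\frac{\eta_j}2\sum_{\text{blocks}}\sum_{i'}w(i')\hat L(i')^2.$$

Adding the two parities and taking expectations gives

$$\mathbb E\sum_tf_t\big(\langle w_t^j,\ell_t\rangle-\ell_t(i)\big)\le\frac{2\ln K}{\eta_j}+\eta_jq_jT=3\sqrt{q_jT\ln K}.$$

If $v$ is outside the core, use this with $j=l$. If $v$ is in the core, then $l=j_0$, and we average over $j$ with the weights $\alpha_j\le2^{l-j}$. The resulting bound for $p_t$ is

$$3\sqrt{q_lT\ln K}\sum_{d\ge0}2^{-d/2}\le11\sqrt{q_lT\ln K}.$$

Every core member is within distance $6h_l<t_l$ of $v$. Consider a round with $t>t_l$ and $|t-\sigma_v|>t_l$. By (8), $f_t=\mathbf 1\{t>\sigma_v\}$, and $v$ is active exactly when $t>\sigma_v$. There are at most $4t_l$ other rounds, and each changes the comparison by at most 2. ∎

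Apply Lemma C.7 with $l\le j_*$ on the event of Lemma C.1, which is $\mathcal F_0$-measurable. Its complement contributes at most one. Adding (9) and using $\rho\le64\Gamma\kappa_v$ gives $R^v(T)=O(\Gamma^5\sqrt{\kappa_vT})$.

### C.4 Communication Cost Analysis

There are $O(\log T)$ phases. Each step costs an agent $O(1)$ sending rounds, and so does the rest of each phase.

**Dense format.** An agent's index $s$ never decreases. It rises by one in every step the agent joins, and it never exceeds $\lceil\log_2T\rceil$. Each agent therefore joins $O(\log T)$ steps over all phases.

A step sends at most $K$ residues of $O(\log V)$ bits each. Whole states are sent only when $2^{j-1}<V$. Such a state has $4^{s-1}\le V2^{j-1}\le V^2$, so it takes $K+O(\log V)$ bits. All other fields take $O(\log(KV))$ bits.

**Sparse format.** Each phase has $O(\log T)$ steps. The ranks of a subtree form an interval, so at most two teams have members both inside and outside it. An edge thus carries the records of at most two teams. Each record contains $O(\Gamma)$ numbers of $O(\Gamma)$ bits. The hash and all other fields also take $O(\Gamma^2)$ bits.

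**Alarms.** An alarm takes one bit. The adversarial learner adds at most one count vector of $O(K\log V)$ bits to a packet. Under stochastic losses, Lemma 3.1 shows that with probability at least $1-\delta/T$ neither is ever sent. The remaining event adds at most one expected sending round. This completes the proof of Theorem 4.1. ∎

## D Stochastic Lower Bound

*Proof of Theorem 4.2(i).* We extend the path arguments of Barnea et al. (2025) and Anonymous (2026) to arbitrary balls. Let $r$ attain the maximum in $\Psi_v(H)$, put $b=b_v(r)$, and set

$$\Delta=\max\Big\{\frac{K-1}H,\ \min\Big\{1,\sqrt{\frac K{rb}}\Big\}\Big\}\le1,\qquad L=\min\Big\{r,\Big\lceil\frac K{128b\Delta^2}\Big\rceil\Big\}.$$

In instance $i$, arm $i$ will be optimal and every other arm will have gap $\Delta$. Then $H_\mu=(K-1)/\Delta\le H$.

Fix $t\le L$, and consider the agent–round pairs $(u,t')$ with $t'<t$ and $t'+\operatorname{dist}(u,v)\le t$. Their number $n$ satisfies $n\le(t-1)b<K/(128\Delta^2)$. By the triangle inequality, any observation that can influence one of these pairs also belongs to the set. So the policy's coins and the observations at these pairs determine, in time order, the arms pulled there and finally $I_t^v$.

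*Case $\Delta\le1/4$.* Use independent Bernoulli losses, with mean $1/2-\Delta$ on arm $i$ and mean $1/2$ elsewhere. Let $P_i$ be the law of the coins and these observations, and let $P_0$ be their law when all means are $1/2$. If $N_i$ counts the pulls of arm $i$ among the pairs, the chain rule gives $\mathrm{KL}(P_0\|P_i)\le4\Delta^2\,\mathbb E_0N_i$. Pinsker's inequality and Cauchy–Schwarz give

$$\frac1K\sum_iP_i(I_t^v=i)\le\frac1K+\Delta\sqrt{\frac{2n}K}\le\frac58.$$

*Case $\Delta>1/4$.* Use the deterministic loss $0$ on arm $i$ and $\Delta$ elsewhere. Fix the coins and compare with the run in which all losses equal $\Delta$. If that run does not pull $i$ at any of the pairs, then $I_t^v$ is the same in instance $i$. The average probability of $I_t^v=i$ is therefore at most $(n+1)/K\le5/8$.

In both cases, summing over $t\le L$ shows that some instance has

$$R^v(T)\ge\frac38\Delta L\ge\frac3{1024}\min\Big\{\Delta r,\frac K{b\Delta}\Big\}.$$

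We have $\Delta r\ge\min\{r,\sqrt{Kr/b}\}$. If $\Delta=(K-1)/H$, then $K/(b\Delta)\ge H/b$. Otherwise $K/(b\Delta)\ge\sqrt{Kr/b}$. The regret is thus at least $\frac3{1024}(\Psi_v(H)-1)$.

Finally, the deterministic instances with gap 1 have $H_\mu=K-1\le H$, and one of them causes regret at least $1/2$ in round 1. The larger of the two bounds is at least $\Psi_v(H)/400$. ∎
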